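\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ein}{\mathcal{E}}
\newcommand{\Cs}{C_\mathrm{s}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\title{Number States or Joint Measurements:\\ What It Takes to Attain the Secrecy Capacity of the Pure-Loss Bosonic Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secrecy capacity of the pure-loss bosonic wiretap channel is attained by number states with photon counting, and by laser light with joint measurements on ever longer blocks. We prove that one of these resources is necessary. Fix a transmissivity $\eta\in(1/2,1)$ and a finite mean photon number $\Ein>0$. Let the receiver measure a fixed number of modes at a time, with arbitrary measurements and classical feed-forward. Then in every capacity-achieving scheme, however entangled its inputs, the photon number sent in a typical block is asymptotically determined by the message and the outputs of the other blocks, and the receiver resolves the photon number. With such receivers, an alphabet of single-mode pulses attains the capacity if and only if it approximates every number state, and mixtures of multimode Gaussian states never do. We also find the loss as $\Ein\to0$, up to a constant number of nats per photon. It is $(2\eta-1)\ln\ln(1/\Ein)$ for lasers and half of this for Gaussian light.
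\end{abstract}

\section{Introduction}
In a wiretap channel \cite{wyner,ck,cwy,devetak}, Alice sends a message that Bob should decode and that Eve, who observes a second output, should not learn. The basic optical example is the pure-loss bosonic wiretap channel, in which Eve collects all the light that misses Bob. Its secrecy capacity is known \cite{gse,wildeqi}. Alice can attain it with a laser if Bob measures long codewords jointly. Bob can attain it with a photon counter if Alice prepares number states. Each option is hard to build at one end of the link. The efficient codes of \cite{mandal} likewise need quantum processing across the codeword.

H\"anggi, M\'endez Veiga, and Wang \cite{hmw} recently avoided both difficulties. Using a laser, a click detector, and pulse-position modulation (PPM), they obtain the dominant term of the secrecy capacity at low photon numbers. They observe that the remaining gap closes slowly, and that most capacity-achieving schemes use number states or joint measurements. This raises two questions. Could some other combination of simple devices, for example squeezed light and an adaptive receiver, attain the capacity? If not, how much must be lost?

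We answer both for all receivers that measure a fixed number of modes at a time and pass only classical information between measurements. At every finite photon number, such a receiver attains the secrecy capacity only if it counts photons and Alice sends states of definite photon number, in a conditional sense that covers entangled codewords. This rules out all Gaussian transmitters. Squeezing nevertheless helps: at low photon numbers it removes exactly half of the second-order loss suffered by lasers.

Earlier limits on structured receivers concern coherent states and no secrecy. Direct detection loses $\ln\ln(1/\Ein)$ nats per received photon \cite{wangwornell}, and a similar term appears in key distribution \cite{kww}. The loss persists for the feedback receivers of \cite{cgz}. Adaptive interferometers do not improve on single-mode measurements \cite{rmg}, and Gaussian receivers do not improve on homodyne and heterodyne detection \cite{tg}. Jarzyna, Kuszaj, and Banaszek \cite{jkb} showed that antibunched pulses improve PPM, and displaced squeezed states have long been known to be antibunched \cite{stoler,ldc}. Our scheme combines these two observations. The main contributions of this work are the converses.

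\section{Setup and Background}
Each channel use is a beam-splitter of transmissivity $\eta\in(1/2,1)$,
\begin{equation}
\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat v,\qquad
\hat e=\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat v,
\end{equation}
with $\hat v$ in the vacuum state. Write $\Loss_t$ for the loss channel of transmissivity $t$, and put $\tau=(1-\eta)/\eta$. Bob's channel is $\Loss_\eta$ and Eve's is $\Loss_{1-\eta}=\Loss_\tau\circ\Loss_\eta$. Information is measured in nats. We denote entropy by $S$ and relative entropy by $D$.

A scheme maps a uniform message $M\in\mathcal M$ to a state of $n$ modes. The mean photon number, averaged over $M$, is at most $n\Ein$, where $0<\Ein<\infty$. The rate is $n^{-1}\ln|\mathcal M|$, the error probability is $\epsilon$, and the leakage is $\delta=\frac12\|\rho_{ME}-\rho_M\otimes\rho_E\|_1$, where $E$ comprises all of Eve's modes. A sequence of schemes \emph{achieves} $R$ if $n\to\infty$, the rates tend to $R$, and $\epsilon,\delta\to0$. The largest achievable rate is \cite{wildeqi}
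\begin{equation}
\Cs=g(\eta\Ein)-g\bigl((1-\eta)\Ein\bigr),
\end{equation}
where $g(x)=(1+x)\ln(1+x)-x\ln x$.

\medskip
\emph{Receivers.} An \emph{$m$-mode receiver} divides the $n=m\ell$ modes into $\ell$ consecutive blocks. Let $A_i$, $B_i$, $E_i$ be the $i$th blocks of Alice, Bob, and Eve. Bob measures $B_1,\dots,B_\ell$ in turn and obtains $Y_1,\dots,Y_\ell$. The measurement on $B_i$ is any POVM with finitely many outcomes (a continuous readout is digitized, as finely as desired), and it may depend on $Y^{i-1}$. Classical decoding is unrestricted.

\medskip
\emph{Transmitters.} Alice may randomize. We let $W$ consist of $M$ and her private randomness, so that $W$ determines the state she sends. A transmitter has \emph{pulse alphabet} $\mathcal A$, a set of single-mode states, if this state is always a product of states from $\mathcal A$. A \emph{laser} has the alphabet of coherent states. A transmitter is \emph{Gaussian} if the state is always an $n$-mode Gaussian state, with arbitrary squeezing and entanglement. By enlarging $W$ we take these Gaussian states to be pure.

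The largest rates achievable with an $m$-mode receiver are denoted $C_m^{\mathcal A}$, $C_m^{\mathrm{laser}}$, and $C_m^{\mathrm{Gauss}}$. The last two do not change if Bob first applies a fixed $n$-mode interferometer, because it commutes with the loss and can be moved to Alice.

\medskip
We use two published tools, both valid on separable Hilbert spaces.

\medskip
\emph{Recoverability} \cite{fr}, \cite[Thm.~2.1]{jrsww}. Let $\sigma$ be a state of $B$ with $D(\rho_{RB}\|\rho_R\otimes\sigma)<\infty$. Suppose that applying a channel $\mathcal N$ on $B$ to both arguments lowers this relative entropy by $\gamma$. Then
\begin{equation}\label{eq:rec}
\|\mathcal R\circ\mathcal N(\rho_{RB})-\rho_{RB}\|_1\le2\sqrt\gamma
\end{equation}
for a channel $\mathcal R$ that does not act on $R$. On the support of $\mathcal N(\sigma)$ one can take, for some $z$ with real part $1/2$,
\begin{equation}\label{eq:petz}
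\mathcal R(\omega)=\sigma^{z}\,\mathcal N^\dagger\bigl(\mathcal N(\sigma)^{-z}\,\omega\,\mathcal N(\sigma)^{-\bar z}\bigr)\,\sigma^{\bar z}.
\end{equation}

\emph{Continuity} \cite{winter}. If $B$ has a fixed number of modes and bounded mean photon number, then $S(B|R)$ is uniformly continuous in trace norm, with a modulus that does not depend on $R$. The finite-dimensional bound in \cite{winter} and Fano's inequality also give, for every scheme,
\begin{equation}\label{eq:fano}
I(M;Y^\ell)-I(M;E^\ell)\ge(1-\epsilon-2\delta)\ln|\mathcal M|-3\ln2.
\end{equation}

\section{The Results}
Let $T$ be a uniformly random block index and write $A,B,E,Y$ for $A_T,B_T,E_T,Y_T$. Define
\begin{equation}
H=(T,Y^{T-1}),\quad U=(H,E_{>T}),\quad V=(U,M).
\end{equation}
The classical history $H$ fixes Bob's measurement on $B$. The system $V$ contains no output of block $T$, so it has a joint state with the input $A$. Let $\theta_A,\theta_B,\theta_E$ be the $m$-mode thermal states with $\Ein$, $\eta\Ein$, and $(1-\eta)\Ein$ photons per mode.

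\begin{theorem}\label{thm:rigid}
Fix $\eta\in(1/2,1)$, $\Ein\in(0,\infty)$, and $m\ge1$. Every sequence of schemes that achieves $\Cs$ with $m$-mode receivers and arbitrary input states has the following properties.
\begin{enumerate}
\item[(i)] $\Ex\|\rho_{A|H}-\theta_A\|_1\to0$.
\item[(ii)] Some measurement on $V$ predicts the total photon number $K$ of $A$ with error probability tending to zero.
\item[(iii)] Feed Bob's measurement for the history $H$ with an independent Fock state drawn from $\theta_B$. The total photon number of this state can be recovered from $H$ and the outcome, with error probability tending to zero.
\end{enumerate}
\end{theorem}

For $m=1$, part (ii) says that a typical input mode is close to a number state once the prediction is given. By (iii), no transmitter at all achieves $\Cs$ if Bob applies click, homodyne, or heterodyne detection to each mode.

\begin{theorem}\label{thm:hardware}
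Fix $\eta\in(1/2,1)$, $\Ein\in(0,\infty)$, and $m\ge1$.
\begin{enumerate}
\item[(a)] $C_m^{\mathcal A}=\Cs$ if and only if
\begin{equation}\label{eq:approx}
\inf_{\rho\in\mathcal A}\Tr\bigl(\rho\,|\hat a^\dagger\hat a-x|\bigr)=0\quad\text{for all }x=0,1,2,\dots
\end{equation}
\item[(b)] $C_m^{\mathrm{Gauss}}<\Cs$.
\end{enumerate}
\end{theorem}

Put $L=\ln(1/\Ein)$. As $\Ein\downarrow0$ we have $\Cs=(2\eta-1)\Ein L+O(\Ein)$.

\begin{theorem}\label{thm:low}
Fix $\eta\in(1/2,1)$ and $m\ge1$. As $\Ein\downarrow0$,
\begin{align}
C_m^{\mathrm{laser}}&=(2\eta-1)\,\Ein\,(L-\ln L)+O(\Ein),\\
C_m^{\mathrm{Gauss}}&=(2\eta-1)\,\Ein\,\bigl(L-\tfrac12\ln L\bigr)+O(\Ein).
\end{align}
PPM with a click detector achieves both expressions. Without the secrecy requirement, both hold for every fixed $\eta\in(0,1)$ with $2\eta-1$ replaced by $\eta$.
\end{theorem}

\section{The Schemes}
We first prove the achievability statements.

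\medskip
\emph{Number states.} Let Alice send $|X\rangle$ with $X$ geometric of mean $\Ein$. Bob and Eve then hold number states with geometric photon numbers $J$ and $Z=X-J$. Since $S(J|X)=S(Z|X)$,
\begin{equation}
I(X;J)-I(X;Z)=S(J)-S(Z)=\Cs .
\end{equation}
Assume \eqref{eq:approx}. Truncate the geometric law, which lowers its mean strictly below $\Ein$, and replace each remaining $|x\rangle$ by a state from $\mathcal A$ that nearly attains the infimum. This respects the energy constraint. By continuity, the difference between Bob's information and Eve's Holevo information changes arbitrarily little, also if Bob's counter saturates at a large value. The wiretap coding theorem (\cite{cwy,devetak}; see \cite{wildepos} for infinite-dimensional outputs) gives $C_m^{\mathcal A}=\Cs$.

\medskip
\emph{PPM with random phases.} As in \cite{hmw}, Alice places one pulse in each frame of $b$ modes. Its photon number $X$ has mean $\mu=b\Ein$. She also gives each pulse a private uniformly random phase, as is usual in key distribution \cite{lmc}. The pulse is then diagonal in the number basis. Hence both Bob and Eve see classical $b$-ary erasure channels, with non-erasure probabilities
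\begin{equation}
c_B=\Ex[1-(1-\eta)^X],\qquad c_E=\Ex[1-\eta^X].
\end{equation}
The rate $(c_B-c_E)b^{-1}\ln b$ is therefore achievable. Let $f_2=\Ex[X(X-1)]$. Then $\Pr(X=1)\ge\mu-f_2$ and $c_B-c_E\ge(2\eta-1)\Pr(X=1)$, so the rate is at least
\begin{equation}\label{eq:ppm}
(2\eta-1)\,\Ein\,(1-f_2/\mu)\,(L+\ln\mu).
\end{equation}
Without secrecy the rate is $c_Bb^{-1}\ln b$, and $\eta$ replaces $2\eta-1$.

\medskip
\emph{Choice of the pulse.} For a Gaussian mode put $\alpha=\langle\hat a\rangle$, $\tilde a=\hat a-\alpha$, $N=\langle\tilde a^\dagger\tilde a\rangle$, and $\zeta=\langle\tilde a^2\rangle$. Then $\mu=|\alpha|^2+N$ and $|\zeta|^2\le N(N+1)$, with equality for pure states. Wick's theorem gives
\begin{equation}\label{eq:f2}
f_2=|\alpha^2+\zeta|^2+4|\alpha|^2N+2N^2 .
\end{equation}
A coherent pulse has $f_2=\mu^2$, and we choose $b$ so that $1\le\mu L<2$. A pure squeezed pulse with $\zeta=-\alpha^2$ exists for every $\mu$. It has $N\le\mu^2$, hence $f_2\le4\mu^3$, and we choose $b$ so that $1\le\mu\sqrt L<2$. In both cases $f_2/\mu=O(1/L)$, and \eqref{eq:ppm} gives the lower bounds in Theorem~\ref{thm:low}.

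\section{Analysis of Capacity-Achieving Schemes}
We now prove Theorem~\ref{thm:rigid}. We split the gap to capacity into three nonnegative terms and draw one conclusion from the vanishing of each. All entropies below are finite because of the energy constraint.

\medskip
\emph{Splitting the gap.} As in \cite{ck}, we telescope the quantities $I(M;Y^iE_{>i})$ over $i=0,\dots,\ell$:
\begin{equation}\label{eq:tele}
\frac{I(M;Y^\ell)-I(M;E^\ell)}{\ell}=I(M;Y|U)-I(M;E|U)=:\Delta .
\end{equation}
By \eqref{eq:fano}, $\liminf\Delta\ge m\Cs$. Define
\begin{align*}
\gamma_1&=D(\rho_{UB}\|\rho_U\otimes\theta_B)-D(\rho_{UE}\|\rho_U\otimes\theta_E),\\
\gamma_2&=I(M;B|U)-I(M;Y|U),\\
\gamma_3&=S(B|V)-S(E|V).
\end{align*}
Expanding the relative entropies gives
\[
S(B|U)-S(E|U)=m\Cs-\gamma_1-\lambda\,(m\Ein-\Ex K),
\]
where $\lambda=\eta g'(\eta\Ein)-(1-\eta)g'((1-\eta)\Ein)$. This is positive because $xg'(x)=x\ln(1+1/x)$ increases. Since $\Ex K\le m\Ein$,
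\begin{equation}\label{eq:gap}
m\Cs-\Delta\ge\gamma_1+\gamma_2+\gamma_3 .
\end{equation}

Data processing gives $\gamma_1,\gamma_2\ge0$. For $\gamma_3$ we use the symmetry of degradable channels (cf.\ \cite{mw}). Condition on $M$ and $H$, with $T=i$. Split each $B_k$, $k\ge i$, on a beam-splitter of transmissivity $\tau$ into $E_k'$ and $F_k$. The joint state is invariant under exchanging $E_k$ with $E_k'$, separately for each $k$. Thus
\begin{align*}
S(B_i|E_{>i})-S(E_i|E_{>i})&=S(F_i|E_i'E_{>i})\\
&=S(F_i|E_iE'_{>i}).
\end{align*}
The last two entropies have a nonnegative sum by weak monotonicity. So $\gamma_3\ge0$, and \eqref{eq:gap} forces $\gamma_1,\gamma_2,\gamma_3\to0$. If $K$ is measured on $A$ before transmission, the same argument gives
\begin{equation}\label{eq:withK}
S(B|VK)\ge S(E|VK).
\end{equation}

\emph{Step 1: the block is thermal and independent of $U$.} Apply \eqref{eq:rec} with $\sigma=\theta_B$ and $\mathcal N=\Loss_\tau$. On one mode, $\Loss_\tau$ has Kraus operators $\sqrt{(1-\tau)^k/k!}\;\tau^{\hat n/2}\hat a^k$, where $\hat n=\hat a^\dagger\hat a$. For $z=1/2$, formula \eqref{eq:petz} turns them into
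\[
\sqrt{\frac{(1-1/G)^k}{G\,k!}}\;\hat a^{\dagger k}\,G^{-\hat n/2},\qquad G=\frac{1+\eta\Ein}{1+(1-\eta)\Ein}.
\]
This is the quantum-limited amplifier of gain $G$ (cf.\ \cite{ldw}). The imaginary part of $z$ only adds a phase shift.

Up to that shift, $\Psi=\mathcal R\circ\Loss_\tau$ is therefore a beam-splitter of transmissivity $\kappa=G\tau<1$ whose other input is $\theta_B$. Its $r$th power is of the same form with transmissivity $\kappa^r$. Such a beam-splitter differs from a full exchange of the two inputs by the angle $\arcsin\kappa^{r/2}$. Its generator has second moment at most $2m\Ein(1+\Ein)$ in $\rho_{UB}\otimes\theta_B$. Hence $\Psi^r(\rho_{UB})$ is within $C\kappa^{r/2}$ of $\rho_U\otimes\theta_B$, where $C$ depends only on $m$ and $\Ein$. By the triangle inequality,
\[
\|\rho_{UB}-\rho_U\otimes\theta_B\|_1\le2r\sqrt{\gamma_1}+C\kappa^{r/2}.
\]
As $r$ is arbitrary, the left side tends to zero. Together with continuity, this gives
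\begin{equation}\label{eq:step1}
I(U;B)\to0,\qquad \Ex\|\rho_{B|H}-\theta_B\|_1\to0 .
\end{equation}

The map $\Loss_\eta$ is injective, as one sees from characteristic functions. Its restriction to the compact set of states with at most $k$ photons on average thus has a continuous inverse. The state $\rho_{A|H}$ lies in this set with probability at least $1-m\Ein/k$. Letting $k$ grow proves (i).

\medskip
\emph{Step 2: there is no coherence between photon numbers.} By the chain rule and \eqref{eq:step1},
\[
I(V;B|H)-I(V;Y|H)\le\gamma_2+I(U;B)\to0 .
\]
For each history $h$, apply \eqref{eq:rec} with $\sigma=\rho_{B|h}$ and with Bob's measurement as $\mathcal N$ (cf.\ \cite{sw}). We obtain a channel $\Phi_h$ that performs this measurement and then prepares a state depending on the outcome. Using \eqref{eq:step1} once more,
\begin{equation}\label{eq:fix}
\xi_h:=\|\Phi_h(\rho_{VB|h})-\rho_{VB|h}\|_1+\|\Phi_h(\theta_B)-\theta_B\|_1
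\end{equation}
satisfies $\Ex\,\xi_H\to0$.

We next use a robust form of the no-broadcasting argument \cite{barnum}. Take any $0\le\Pi\le1$ on $V$ and put $\omega=\Tr_V(\Pi\rho_{VB|h})$, so that $\|\Phi_h(\omega)-\omega\|_1\le\xi_h$. Let $p_y$ and $q_y$ be the outcome weights of Bob's measurement on $\omega$ and $\theta_B$. With $\Omega=\sqrt\omega\sqrt{\theta_B}$,
\[
\|\Omega\|_1\le\sum_y\sqrt{p_yq_y}\le\Tr\sqrt{\Phi_h(\omega)}\sqrt{\Phi_h(\theta_B)}\le\Tr\Omega+2\sqrt{\xi_h}.
\]
The first step is monotonicity of fidelity under the measurement. The second is monotonicity of $\Tr\sqrt{\cdot}\sqrt{\cdot}$ under the preparation. The third uses the Powers--St{\o}rmer inequality $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$.

Let $\Omega=O|\Omega|$ be the polar decomposition. Since $\|\Omega\|_1\le1$,
\[
\bigl\|\Omega-|\Omega|\bigr\|_1^2\le\bigl\|(O-1)|\Omega|^{1/2}\bigr\|_2^2=2(\|\Omega\|_1-\Tr\Omega)\le4\sqrt{\xi_h}.
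\]
Hence $\|[\sqrt\omega,\sqrt{\theta_B}]\|_1=\|\Omega-\Omega^\dagger\|_1\le4\xi_h^{1/4}$, and so $\|[\omega,\sqrt{\theta_B}]\|_1\le8\xi_h^{1/4}$.

Fock states $|x\rangle,|x'\rangle$ with different total photon numbers belong to different eigenvalues of $\theta_B$. Therefore $|\langle x|\omega|x'\rangle|\le C_{xx'}\xi_h^{1/4}$, uniformly in $\Pi$ and $h$. Every trace-class operator $\Xi$ satisfies $\|\Xi\|_1\le4\sup_\Pi|\Tr\Pi\Xi|$. Averaging over $h$ thus shows that the operator $\langle x|\rho_{VB}|x'\rangle$ on $V$ tends to zero in trace norm.

Truncating $B$ at $k$ photons changes the state by at most $2\sqrt{m\Ein/k}$ and leaves finitely many pairs $x,x'$. Writing $\mathcal D$ for dephasing in the total photon number, we conclude that
\begin{equation}\label{eq:step2}
\|\rho_{VB}-\mathcal D(\rho_{VB})\|_1\to0 .
\end{equation}

\emph{Step 3: $V$ determines the photon number.} In this step, $K$ is measured on $A$ before transmission. Since $\mathcal D$ commutes with loss, this replaces $\rho_{VB}$ by $\mathcal D(\rho_{VB})$. By \eqref{eq:step2} and continuity, we still have $S(B|V)-S(E|V)\to0$. By \eqref{eq:withK}, also $I(K;B|V)-I(K;E|V)\to0$.

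Measure the total photon number $J$ of $B$, and then attenuate $B$ to $E'$ by $\Loss_\tau$. Data processing gives
\[
I(K;J|E'V)\le I(K;B|V)-I(K;E|V)\to0 .
\]
The state of $KJE'V$ is block diagonal in the photon number of $E'$, so the left side is an average over these blocks. The vacuum block has probability $p_0=\Ex[\eta^K]\ge\eta^{m\Ein}$. In it, the state of $KJV$ is
\[
\sigma=\frac1{p_0}\sum_{k,j}\eta^k\binom kj(1-\tau)^j\tau^{k-j}\,|k,j\rangle\langle k,j|\otimes\omega_k,
\]
where $\omega_k$ is the unnormalized state of $V$ on the event $K=k$. Hence $I(K;J|V)_\sigma\to0$.

Apply \eqref{eq:rec} with reference system $K$, reference state $\sigma_{JV}$, and the channel that discards $J$. We get a channel from $V$ to $JV$ that maps $\sigma_{KV}$ to within some $\xi\to0$ of $\sigma$. Following \cite{liwinter}, we apply it $r$ times. In $\sigma$, the variable $J$ can be generated from $K$ alone, and doing so commutes with operations on $V$. By induction, the result is within $r\xi$ of a state in which $J_1,\dots,J_r$ are independent and binomial with parameters $(K,1-\tau)$ given $K$.

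Let $\hat K$ be the integer nearest to $\sum_sJ_s/(r(1-\tau))$. This defines a measurement on $V$. We use Chebyshev's inequality under $\sigma$ and then remove the weights $\eta^k/p_0$. For every $k_0$, the actual state satisfies
\[
\Pr(\hat K\ne K)\le\frac{m\Ein}{k_0}+\eta^{-k_0}\Bigl(r\xi+\frac{4k_0}{r(1-\tau)}\Bigr).
\]
Choosing first $k_0$ and then $r$ large proves (ii).

\medskip
\emph{Step 4: Bob counts photons.} Here $\approx$ means that the trace distance, averaged over $H$, tends to zero. Fix $k$. Let $P$ project onto at most $k$ photons, and let $\Pi$ be the POVM element of the event $\hat K\le k$. By (ii), the gentle measurement lemma, and (i),
\[
\Tr_V(\Pi\rho_{VA|H})\approx P\rho_{A|H}P\approx P\theta_A .
\]
By \eqref{eq:fix}, the operator $\omega=\Loss_\eta(P\theta_A)$ therefore satisfies $\Phi_H(\omega)\approx\omega$. It is supported on the range of $P$. The Kraus term in which no photon is lost shows that $\omega\ge cP\theta_B$ for some $c>0$. Consequently
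\[
\Ex\Tr\bigl[(1-P)\,\Phi_H(P\theta_B)\bigr]\to0 .
\]

Feed $\Phi_H$ with a Fock state drawn from $\theta_B$, and let $J$ and $J'$ be the total photon numbers of input and output. We have shown that $\Pr(J\le k<J')\to0$. Since $\Phi_H(\theta_B)\approx\theta_B$, the law of $J'$ tends to that of $J$, so $\Pr(J'\le k<J)\to0$ as well. This holds for every $k$, and thus $\Pr(J\ne J')\to0$. As $J'$ is generated from $H$ and Bob's outcome, (iii) follows. \hfill$\blacksquare$

\medskip
\emph{Necessity in Theorem~\ref{thm:hardware}(a).} Take schemes with alphabet $\mathcal A$ that achieve $\Cs$. Given $(W,T)$, the block $A$ is independent of $V$. By (ii), $K$ can therefore be predicted from $(W,T)$.

Let $X$ be the photon number of a uniformly chosen mode, and let $\hat X$ be its most likely value given $W$ and the mode. Given $(W,T)$, the number $K$ is a sum of independent integers. The largest atom of such a sum is at most the largest atom of each summand, so $\Pr(X\ne\hat X)\to0$.

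By (i), the law of $X$ tends to the geometric law of mean $\Ein$. Since $\Ex X\le\Ein$, the means converge and the variables $X$ are uniformly integrable. For fixed $x$, it follows that $\Ex[|X-x|\,1\{\hat X=x\}]\to0$, while $\Pr(\hat X=x)$ has a positive limit. This gives \eqref{eq:approx}. \hfill$\blacksquare$

\section{Photon Numbers of Gaussian States}
Entangled Gaussian states need a separate argument, because a photon in one mode can herald a photon in another. We show that loss limits heralding, uniformly in the number of modes and in the squeezing.

Let $\psi$ be a pure $n$-mode Gaussian state. Mode $j$ has photon number $X_j$ and parameters $\alpha_j,\tilde a_j,N_j,\mu_j$, defined as before \eqref{eq:f2}. An observer receives the modes $\sqrt{t_l}\,\hat a_l+\sqrt{1-t_l}\,\hat v_l$, where $0\le t_l\le\eta<1$, and measures them jointly in any way.

\begin{lemma}\label{lem:herald}
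There is a symmetric matrix $\Sigma$, depending only on $\psi$, with $\sum_l|\Sigma_{jl}|^2=N_j$ and the following properties.
\begin{enumerate}
\item[(a)] Let $t_j=0$ and $h_j=\sum_lt_l|\Sigma_{jl}|^2$. Every observed event $\mathcal F$ satisfies
\[
\Ex[X_j1_{\mathcal F}]\le h_j+C\mu_j\Pr(\mathcal F)^{1/4},
\]
where $C$ depends only on $\eta$.
\item[(b)] Let $t_j=0$ on a set $I$ of $m$ modes with $\mu_I=\sum_{j\in I}\mu_j\le\mu_0$. If the observer guesses $K=\sum_{j\in I}X_j$ with error probability $p$, then $\mu_I\le C\sqrt p$, where $C$ depends only on $\eta$, $m$, and $\mu_0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We include the vacuum modes $\hat v_l$ in $\psi$. By the Bloch--Messiah decomposition \cite{braunstein},
\[
\tilde a=O(\cosh r\;\hat c+\sinh r\;\hat c^\dagger),
\]
where $O$ is unitary, $r\ge0$ is diagonal, and the annihilation operators $\hat c_k$ satisfy $\hat c_k\psi=0$. Put $\Sigma=O\sinh(r)\,O^{\mathsf T}$ and $\Theta=O\tanh(r/2)\,O^{\mathsf T}$. The vectors $e_l=\sum_k\bar O_{lk}\hat c_k^\dagger\psi$ are orthonormal, and
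\begin{equation}\label{eq:row}
\tilde a_j\psi=\sum_l\Sigma_{jl}\,e_l .
\end{equation}
In particular $\sum_l|\Sigma_{jl}|^2=N_j$.

Let $s_l=\sqrt{t_l/(1-t_l)}$ and $a_l'=\tilde a_l-s_l\hat v_l$. Up to a factor and a shift, $a_l'$ is the part of mode $l$ that the observer does not receive. For $u\in\mathbb C^n$, the operator
\[
F(u)=u^{\mathsf T}\bigl(a'^\dagger-\bar\Theta a'\bigr)
\]
therefore commutes with the observer's measurement. The half-angle formulas give $\tilde a^\dagger-\bar\Theta\tilde a=\bar O(\hat c^\dagger+\tanh(r/2)\,\hat c)$, whence
\begin{equation}\label{eq:F}
F(u)\psi=\sum_lu_l\bigl(e_l-s_l\hat v_l^\dagger\psi\bigr),\quad \|F(u)\|_*^2\le\frac{\|u\|^2}{1-\eta}.
\end{equation}
Here $\|F\|_*=\max\{\|F\psi\|,\|F^\dagger\psi\|\}$, and we used $\|\Theta\|\le1$ and $1+s_l^2\le1/(1-\eta)$. For zero-mean operators $F,F'$ that are linear in the fields, Wick's theorem gives
\begin{equation}\label{eq:wick}
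\|FF'\psi\|\le\sqrt3\,\|F\|_*\|F'\|_* .
\end{equation}

(a) Take $F=F(u)$ with $u_l=(1-t_l)\Sigma_{jl}$. By \eqref{eq:row} and \eqref{eq:F},
\[
\|\tilde a_j\psi-F\psi\|^2=\sum_l|\Sigma_{jl}|^2\bigl(t_l^2+t_l(1-t_l)\bigr)=h_j .
\]
Let $\Pi$ be the POVM element of $\mathcal F$ and $p=\Pr(\mathcal F)$. Since $\Pi$ commutes with $F$,
\[
\|\Pi^{1/2}F\psi\|^2\le\|\Pi\psi\|\,\|F^\dagger F\psi\|\le\sqrt{3p}\,N_j/(1-\eta).
\]
Therefore
\[
\|\Pi^{1/2}\hat a_j\psi\|\le\sqrt{h_j}+|\alpha_j|\sqrt p+(3p)^{1/4}\sqrt{N_j/(1-\eta)} .
\]
The square of the left side is $\Ex[X_j1_{\mathcal F}]$. Since $h_j$, $N_j$, and $|\alpha_j|^2$ are at most $\mu_j$, this proves (a).

(b) Dilate the guess to an observable $\hat K$. Suppose that an operator $\hat x$ commutes with $\hat K$ and lowers $K$ by $d\in\{1,2\}$. Then $\hat x$ anticommutes with the unitary $\Gamma=e^{\mathrm i\pi(K-\hat K)/d}$, so $2\hat x=\hat x(1-\Gamma)+(1-\Gamma)\hat x$. As $\|(1-\Gamma)\psi\|\le2\sqrt p$,
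\begin{equation}\label{eq:odd}
|\langle\hat x\rangle|\le\sqrt p\,\bigl(\|\hat x\psi\|+\|\hat x^\dagger\psi\|\bigr).
\end{equation}

For $j\in I$, let $F_j=F(u)$ with $u_l=\Sigma_{jl}$. Separate the modes in $I$ from the others:
\[
F_j=G_j+\sum_{l\in I}\Sigma_{jl}\tilde a_l^\dagger-\sum_{l\in I}P_{jl}\tilde a_l .
\]
Here $P=\Sigma\bar\Theta=O(\cosh r-1)O^\dagger$ is positive semidefinite, and $|\Sigma_{jl}|,|P_{jl}|\le\sqrt{N_j}$. By \eqref{eq:F}, $\|G_j\|_*$ is bounded in terms of $\eta,m,\mu_0$.

Apply \eqref{eq:odd} to $\hat a_j$, $\hat a_l\hat a_j$, and $G_j^\dagger\hat a_j$ for $j,l\in I$, and bound the norms by \eqref{eq:wick}. This shows that $\alpha_j$, $\langle\tilde a_l\tilde a_j\rangle$, and $\langle G_j^\dagger\tilde a_j\rangle$ are all $O(\sqrt p)$. By \eqref{eq:row} and \eqref{eq:F}, $N_j=\langle F_j^\dagger\tilde a_j\rangle$. Hence
\[
\sum_{j\in I}N_j=O(\sqrt p)-\sum_{j,l\in I}P_{lj}\langle\tilde a_l^\dagger\tilde a_j\rangle .
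\]
The last sum is nonnegative by the Schur product theorem. Adding $\sum_{j\in I}|\alpha_j|^2=O(p)$ proves (b).
\end{IEEEproof}

\medskip
\emph{Proof of Theorem~\ref{thm:hardware}(b).} Suppose that Gaussian schemes achieve $\Cs$. Eve's blocks can be simulated by attenuating Bob's. So $V$ can be produced from $W$, $T$, and the blocks $B_i$ with $i\ne T$. Apply Lemma~\ref{lem:herald}(b), given $(W,T)$, to the prediction in Theorem~\ref{thm:rigid}(ii). Markov's and Jensen's inequalities give, for every $\mu_0$,
\[
\Pr(K\ge1)\le m\Ein/\mu_0+C\sqrt{\Pr(\hat K\ne K)} .
\]
Thus $\Pr(K\ge1)\to0$, which contradicts Theorem~\ref{thm:rigid}(i). \hfill$\blacksquare$

\section{Asymptotic Analysis}
It remains to prove the upper bounds in Theorem~\ref{thm:low}. They hold even if Eve only counts photons.

\medskip
\emph{Reduction to click detection.} For a random variable $c\ge0$ with mean $\bar c$, let $\Ent(c)=\Ex[c\ln(c/\bar c)]$. The next lemma is in the spirit of Rothaus's inequality \cite{rothaus}.

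\begin{lemma}\label{lem:click}
Let a random label $R$ select an $m$-mode state $\rho_R$. Let $\bar n$ be the overall mean photon number, and let $c=1-\langle0|\rho_R|0\rangle$. Every measurement with discrete outcome $Y$ satisfies
\[
I(R;Y)\le\Ent(c)+(30+\ln 2m)\,\bar n .
\]
Photon counting yields at least $\Ent(c)$.
\end{lemma}

\begin{IEEEproof}
Testing for the vacuum yields $\Ent(c)+\Ent(1-c)\ge\Ent(c)$, which proves the last claim.

Let $P=1-|0\rangle\langle0|$. For a POVM element $\Pi_y$, define
\[
p=\Tr\Pi_y\rho_R,\quad r=\Tr\Pi_yP\rho_RP,\quad\lambda=\langle0|\Pi_y|0\rangle,
\]
and put $\bar r=\Ex r$ and $q=\lambda+\bar r$. The triangle inequality for $\|\Pi_y^{1/2}\rho_R^{1/2}\|_2$ gives
\begin{equation}\label{eq:tri}
\bigl|\sqrt p-\sqrt{\lambda(1-c)}\bigr|\le\sqrt r .
\end{equation}
Since $q$ does not depend on $R$, we have $I(R;Y)\le\Ex\sum_y\varphi$ with $\varphi=p\ln(p/q)-p+q$.

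Write $p=q(1+z)^2$ with $z\ge-1$. The bound $\ln(1+z)\le z$ gives $\varphi\le qz^2(3+2z)$. For $z\ge1$, using also $\ln(1+z)\le\ln2z$ gives $\varphi\le qz^2(7+\ln z^2)$. If $z\ge0$, then $qz^2\le r$ by \eqref{eq:tri}, so
\[
\varphi\le7r+r\max\{0,\ln(r/\bar r)\}.
\]
If $z<0$, then $\sqrt q-\sqrt p\le\sqrt{\lambda c}+\sqrt{\bar r}+\sqrt r$, so $\varphi\le9(\lambda c+\bar r+r)$. Since $r\ln(r/\bar r)\ge-\bar r$, in both cases
\[
\varphi\le r\ln(r/\bar r)+10(\lambda c+\bar r+r).
\]

Sum over $y$ and average over $R$. The second term gives $30\bar c\le30\bar n$. The first gives $\Ent(c)+\bar cI'$, where $I'$ is the information that the measurement extracts from the states $P\rho_RP/c$ under the prior reweighted by $c/\bar c$. There are at most $m^k$ Fock states with $k$ photons, so the weights $(2m)^{-k}$ sum to at most one over the nonvacuum Fock states. The Holevo bound and Gibbs' inequality then give $I'\le(\bar n/\bar c)\ln2m$.
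\end{IEEEproof}

\medskip
\emph{A bound for every transmitter.} Let $X_j,J_j,Z_j$ be the photon numbers of mode $j$ at Alice, Bob, and Eve. Replace Eve's blocks by her photon counts in \eqref{eq:fano} and \eqref{eq:tele}. Then $U$ is classical.

Given $U$, Lemma~\ref{lem:click} lets us replace $Y$ by the photon counts of the modes of $B$, at a cost of $O(\Ein)$ per mode. We then telescope once more within the block. Any achievable rate is thus bounded by the upper limit of
\begin{equation}\label{eq:modes}
\frac1n\sum_{j=1}^n\bigl[I(M;J_j|U_j)-I(M;Z_j|U_j)\bigr]+O(\Ein).
\end{equation}
Here $U_j$ is the outcome of a measurement on Bob's modes before $j$ and Eve's modes after $j$.

Choose $j$ uniformly, drop it from $X_j,J_j,Z_j$, and put $R=(j,W,U_j)$. Jointly with $R$, the count $Z$ is distributed as a thinning of $J$. By the chain rule and data processing, the average in \eqref{eq:modes} is at most $I(R;J)-I(R;Z)$. By Lemma~\ref{lem:click}, this is at most $\Ent(c_B)-\Ent(c_E)+O(\Ein)$, where now
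\[
c_B=\Pr(J\ge1|R),\qquad c_E=\Pr(Z\ge1|R).
\]

Let $Q=\Pr(X\ge1|R)$. Then $c_E\le c_B\le Q$ and $\Ex Q\le\Ein$. Using $x\ln(y/x)\le y$, we get
\begin{align}
\Ent(c_B)&\le\Ex[c_B\ln(Q/\Ein)]+\Ein,\label{eq:entB}\\
\Ent(c_E)&\ge\Ex[c_E\ln(Q/\Ein)]-\Ein.\nonumber
\end{align}
For $x\ge1$ we have $\eta^x-(1-\eta)^x\le2\eta-1$, so $c_B-c_E\le(2\eta-1)Q$. Also $Q\ln(Q/\Ein)\ge-\Ein$. Therefore \eqref{eq:modes} is at most $(2\eta-1)\Ex[Q\ln(Q/\Ein)]+O(\Ein)$. Since $\Ex Q=\Ex X-\Ex(X-1)_+$, this equals
\begin{equation}\label{eq:general}
(2\eta-1)\bigl[L\,\Ex X-\mathcal P(L)\bigr]+O(\Ein),
\end{equation}
where
\begin{equation}
\mathcal P(\Lambda)=\Lambda\,\Ex(X-1)_++\Ex[Q\ln(1/Q)] .
\end{equation}
The first part of this penalty is paid for photons that share a mode. The second is paid for photons that cannot be predicted.

\medskip
\emph{Bounding the penalty.} Only the following lemma depends on the type of light.

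\begin{lemma}\label{lem:penalty}
Let $\Lambda\ge6$. A laser has $\mathcal P(\Lambda)\ge\ln(\Lambda/6)\,\Ex X$. A Gaussian transmitter has $\mathcal P(\Lambda)\ge(\frac12\ln\Lambda-C)\,\Ex X$, where $C$ depends only on $\eta$.
\end{lemma}

\begin{IEEEproof}
Condition on $W$ and on the mode $j$. Let $\mu=\Ex X$ and $\nu=\Ex(X-1)_+$, and let $\mathcal P_j$ be the conditional penalty.

For a laser, $Q=1-e^{-\mu}=\mu-\nu$ and $\nu\ge\frac13\min\{\mu,\mu^2\}$. If $\mu>1$, then $\Lambda\nu\ge\mu\ln(\Lambda/6)$. If $\mu\le1$, the inequality $\ln(1/Q)\ge\ln(\Lambda/6)-\Lambda Q/6$ gives
\[
Q\ln\frac1Q\ge(\mu-\nu)\ln\frac\Lambda6-\frac{\Lambda\mu^2}6\ge\mu\ln\frac\Lambda6-\Lambda\nu .
\]
This proves the first claim.

For a Gaussian state, $U_j$ is obtained by the observer of Lemma~\ref{lem:herald} with $t_l=\eta$ for $l<j$, $t_j=0$, and $t_l=1-\eta$ for $l>j$. Since $\Sigma$ is symmetric, each pair of modes is counted once with weight $\eta$ and once with weight $1-\eta$. Hence
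\begin{equation}\label{eq:half}
\sum_jh_j=\sum_{l<j}|\Sigma_{jl}|^2\le\frac12\sum_jN_j .
\end{equation}
We shall show, with $h=h_j$ and $N=N_j$, that
\begin{equation}\label{eq:permode}
\mathcal P_j\ge\tfrac12(\mu-N)\ln\Lambda+(N-h)\ln\Lambda-C\mu .
\end{equation}
Summing over $j$, using \eqref{eq:half}, and averaging over $W$ then proves the lemma. Note that $0\le h\le N\le\mu$. If $\mu\ge2$, then $\nu\ge\mu/2$ and $\Lambda\nu\ge\mu\ln\Lambda$, which gives \eqref{eq:permode}. So let $0<\mu<2$.

We first bound $\nu$. By \eqref{eq:f2}, $f_2\ge2\mu N$. Since $|\zeta|^2\le3N$,
\[
\mu\le|\alpha^2+\zeta|+|\zeta|+N\le\sqrt{f_2}+4\sqrt N,
\]
so $\mu^3\le2\mu f_2+32\mu N\le20f_2$. Wick's theorem gives the third factorial moment
\begin{align*}
f_3&=|\alpha^3+3\alpha\zeta|^2+9|\alpha^2+\zeta|^2N+18|\alpha|^2N^2+6N^3\\
&\le2\mu^3+54\mu N+9Nf_2\le85f_2 .
\end{align*}
By the Cauchy--Schwarz inequality, $f_2^2\le\nu\,\Ex[X^2(X-1)]=\nu(f_3+2f_2)$. Thus $\nu\ge f_2/87$, and for an absolute constant $c>0$,
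\begin{equation}\label{eq:nu}
\nu\ge2c\,\mu\,(\mu^2+N).
\end{equation}

Next we bound the second part of the penalty. The event $\{Q>s\}$ is observed and has probability at most $\mu/s$. By Lemma~\ref{lem:herald}(a),
\[
\Ex[Q\,1\{Q\le s\}]\ge\mu-\nu-h-C\mu(\mu/s)^{1/4}.
\]
Integrate against $\mathrm ds/s$ from $s_0=\max\{\mu/2,1/\Lambda\}$ to $1$. With a new constant $C$,
\[
\Ex[Q\ln(1/Q)]\ge(\mu-\nu-h)\ln(1/s_0)-C\mu .
\]
Now $\nu\ln(1/s_0)\le\nu\Lambda/2$. Together with \eqref{eq:nu}, this yields
\begin{align*}
\mathcal P_j\ge{}&(\mu-N)\bigl[\ln(1/s_0)+c\Lambda\mu^2\bigr]\\
&+(N-h)\bigl[\ln(1/s_0)+c\Lambda\mu\bigr]-C\mu .
\end{align*}
If $s_0=1/\Lambda$, both brackets are at least $\ln\Lambda$. If $s_0=\mu/2$, the inequality $x\ge\ln x$ shows that they are at least $\frac12\ln(c\Lambda)$ and $\ln(c\Lambda)$, respectively. This proves \eqref{eq:permode}.
\end{IEEEproof}

\medskip
\emph{Proof of Theorem~\ref{thm:low}.} Insert Lemma~\ref{lem:penalty} with $\Lambda=L$ into \eqref{eq:general} and use $\Ex X\le\Ein$. This gives the upper bounds with secrecy.

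Without secrecy, omit Eve throughout. Then $t_l=0$ for $l>j$, so $\sum_jh_j\le\frac12\sum_jN_j$ still holds, and Lemma~\ref{lem:penalty} is valid for every $\eta\in(0,1)$. The rate is at most $\Ent(c_B)+O(\Ein)$. For $x\ge1$ we have
\[
\eta\le1-(1-\eta)^x\le\eta x-\eta^2(x-1).
\]
By \eqref{eq:entB}, the rate is therefore at most $\eta[L\,\Ex X-\mathcal P(\eta L)]+O(\Ein)$. Lemma~\ref{lem:penalty} with $\Lambda=\eta L$ completes the proof. \hfill$\blacksquare$

\section{Concluding Remarks}
With a receiver that measures a fixed number of modes at a time, the secrecy capacity at finite photon number can be attained only through definite photon numbers at the input and photon counting at the output. At low photon numbers, a laser with such a receiver must lose $(2\eta-1)\ln\ln(1/\Ein)$ nats per transmitted photon, up to a constant. Slow convergence of the kind observed in \cite{hmw} therefore cannot be cured by a better code. Weak single-mode squeezing halves this loss, and no Gaussian entanglement improves on it by more than a constant.

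Our results have some limitations. Theorem~\ref{thm:hardware} gives a strict gap at each photon number but not its size, and Theorem~\ref{thm:low} leaves the constant term of the photon efficiency open. We have not treated measurements whose size grows as $\Ein$ decreases, receivers that keep a quantum memory between blocks, or thermal noise. We leave these for future work.

\end{document}
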